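# Dijkstra's Algorithm with a Predicted Tree: Exact Shortest Paths in O(m + k log k) Time for k Wrong Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how predictions can speed up exact shortest path computations in directed graphs with $m$ edges and non-negative real weights. Our prediction names a parent for each node. Its error $k$ is the number of nodes whose predicted parent differs from their parent in a shortest path tree. We give a deterministic algorithm that computes all distances from the source in $O(m+k\log k)$ time. It only adds and compares weights, and it does not know $k$. It thus runs in linear time with up to $m/\log m$ adversarial errors, and it is never asymptotically slower than Dijkstra's algorithm with Fibonacci heaps.

For the single-source many-targets problem, let $D$ be the distance to the nearest target. We obtain time $O(m_D\,\alpha(m_D)+k_D\log k_D)$, where $m_D$ and $k_D$ count only the edges and errors at nodes within distance $D$. The inverse Ackermann factor $\alpha$ disappears if $D$ is given. Both algorithms provide a certificate of optimality.

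Feijen and Schäfer asked whether predicting $D$ alone can improve the running time. For the worst-case time of deterministic path-comparison algorithms the answer is negative: two runs on graphs of comparable size replace the prediction. Finally, we consider a fixed graph and any weight distribution with almost surely unique shortest path trees. Here one training sample gives an expected error at most twice that of the best fixed prediction.

## 1 Introduction

Many optimisation problems are solved repeatedly on similar inputs, so one can often guess much of the next solution. The area of *Algorithms with Predictions* asks how to use such guesses with provable guarantees. For an exact algorithm there are three objectives. It should be fast when the prediction is correct (*consistency*). It should retain its worst-case bound when the prediction is useless (*robustness*). In between, its running time should grow slowly with the error (*smoothness*).

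We pursue these objectives for shortest paths. We are given a directed graph $G=(V,E)$ with $n$ nodes, $m$ edges, weights $w:E\to\mathbb R_{\ge0}$ and a source $s$. The *single-source shortest path problem (SSSP)* asks for all distances from $s$. In the *single-source many-targets shortest path problem (SSMTSP)* we are also given a set $T\subseteq V$, and we want a shortest path from $s$ to the nearest target. We write $D$ for its length. Dijkstra's algorithm solves both problems in $O(m+n\log n)$ time [Dijkstra, 1959; Fredman and Tarjan, 1987].

We require a certificate of optimality, whatever the prediction. For the SSMTSP this is a dual solution $\pi$ with

$$\pi(s)=0,\qquad \pi(t)\ge D\quad\forall t\in T,\qquad \pi(v)\le\pi(u)+w(u,v)\quad\forall (u,v)\in E. \tag{D}$$

Feijen and Schäfer [2021] point out that the most a prediction can achieve here is to reduce the term $n\log n$ to $n$. They predict the single value $D$ and use it to prune edges, building on Bast et al. [2003]. This provably saves queue insertions on random instances, but it does not improve the worst case. The number of Remove-Min operations, which causes the logarithmic term, does not change. The same holds for their benchmark Oracle, which knows $D$ from the start.

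Richer predictions have been studied too, namely dual solutions [Chen et al., 2022], node orders [Lattanzi et al., 2023] and ranks of keys [Benomar and Coester, 2024]. In the resulting bounds, a function of the error *multiplies* $m$. They guarantee linear time at best when the error is bounded by a constant.

We ask whether linear time can survive a large number of errors. We predict the shortest path tree and count the wrong parents. This measure is lenient, because a single wrong parent can invalidate almost all distances and most of their order. The obvious repair methods do not exploit it. Sending every node with a wrong distance through the priority queue can take $\Theta(n)$ Remove-Min operations for one error. Updating the whole subtree below each error can take $\Theta(nk)$ time for $k$ errors, already on a path with $k$ shortcuts. We show that each error needs only an *additive* logarithmic cost.

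### 1.1 Our Contributions

All results concern directed graphs with non-negative real weights. The algorithms are deterministic and do not know the error.

1. We solve the SSSP problem in $O(m+k\log k)$ time from a prediction with $k$ wrong parents (Theorem 1). This is the bound of Fredman and Tarjan with the number of nodes replaced by the number of errors. It is linear for $k=O(m/\log m)$. Since $k<n$ always, linear time for an asymptotically larger range of $k$ would give a prediction-free linear-time algorithm at some density $m=o(n\log n)$. We know of no such algorithm for general directed graphs.

2. We make the bound local. Given $P\ge D$, we solve the SSMTSP in $O(m_P+k_P\log k_P)$ time, where only edges and errors at nodes within distance $P$ are counted (Theorem 1). Without any estimate of $D$, we need $O(m_D\,\alpha(m_D)+k_D\log k_D)$ time (Theorem 2). Apart from nodes at distance exactly $D$, Oracle already spends $\Omega(m_D)$ time scanning edges.

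3. We show how to obtain the predictions. If shortest path trees are almost surely unique, the tree of one sample has at most twice the expected error of the best fixed prediction. The weights may be arbitrarily correlated (Corollary 1). For positive weights and bounded out-degree, predicted distances with $q$ wrong entries give time $O(m+q\log q)$, however large the individual errors are (Corollary 2).

4. We answer the worst-case form of the question of Feijen and Schäfer for deterministic path-comparison algorithms. Any such algorithm that is given $D$ can be run without it, at the cost of one more run on a graph of comparable size (Theorem 3).

### 1.2 Related Work

**Algorithms with predictions.** Dinitz et al. [2021] use learned duals to speed up matching algorithms. Chen et al. [2022] extend this to shortest paths with possibly negative integer weights. For a dual error vector $e$, their time is $O(m)$ plus $O(m\min\{\|e\|_1\|e\|_\infty,\sqrt n\log\|e\|_\infty\})$. Lattanzi et al. [2023] use a predicted order to reduce the number of Bellman–Ford passes. Benomar and Coester [2024] implement Dijkstra's algorithm in $O(m\log\log n+m\log\eta)$ time, where $\eta$ is the largest error in the predicted rank of a key. These error measures are in general incomparable with ours. Polak and Schmidt [2026] obtain an additive dependence on the error for all-pairs shortest paths, using a different kind of prediction.

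**Classical shortest path algorithms.** Duan et al. [2025] broke the $n\log n$ barrier on sparse directed graphs. Duan et al. [2026] improved the time to $O(m\sqrt{\log n}+\sqrt{mn\log n\log\log n})$, and Grishin and Zabokritskiy [2026] give further improvements. On sparse graphs with $k$ close to $n$, these algorithms are faster than ours, and they can be run alongside it. Undirected graphs admit time $O(m(\log^*n)^2)$ without predictions [Gholami et al., 2026].

Several of our ingredients come from this literature. Partitioning a tree into small subtrees is due to Frederickson [1985]. Henzinger et al. [1997] keep regions of a planar graph in priority queues and relax edges speculatively inside them. Duan et al. [2026] represent a small subtree by its smallest label. Saunders and Takaoka [2003] save Remove-Min operations on acyclic parts of the graph. Our subtrees come from an untrusted prediction, and the new point is that each error causes only a constant number of extra passes over them.

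**Reoptimisation and selection.** Ramalingam and Reps [1996] update shortest paths in time that depends on the nodes whose *distances* change. Other reoptimisation algorithms move whole subtrees at once [Narváez et al., 2001; Pallottino and Scutellà, 2003]. We are not aware of a bound there that is additive in the number of wrong parents of an arbitrary starting tree.

When the graph is a tree and the prediction is perfect, our local problem is essentially selection in a heap [Frederickson, 1993]. Kaplan et al. [2019] solve this with a soft heap by expanding an item as soon as it becomes corrupted. We use their idea in Section 4.3.

### 1.3 Organisation of Paper

Section 2 defines the model. Section 3 presents the algorithm and proves its invariants. Section 4 bounds the number of queue operations and the running time, first with and then without an upper bound on $D$. Section 5 discusses different kinds of prediction.

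## 2 Preliminaries

We assume that all nodes are reachable from $s$, so $n\le m+1$. The distance from $s$ to $v$ is $\delta(v)$, and $D=\min_{t\in T}\delta(t)$. We write $\log x$ for $\max\{1,\log_2x\}$, and $\alpha\ge1$ for the inverse Ackermann function.

The graph is stored in adjacency arrays. Adding or comparing two weights takes constant time. As usual for bounds that can be smaller than $n$, we assume that arrays indexed by nodes and edges are initialised beforehand. A run can reset the entries it has touched.

### 2.1 Predicted Parents

A *prediction* gives, for each node $v\ne s$, either one incoming edge or nothing. We can look it up in constant time, together with its position in the adjacency array of its tail. This tail is the *predicted parent* $p(v)$, and $p(s)$ is undefined. The predicted edges may contain cycles.

Fix a shortest path tree $H$ rooted at $s$. A node $v\neq s$ is *wrong* if its predicted edge is missing or differs from its edge in $H$. Our bounds hold for every choice of $H$, so ties may be resolved in favour of the prediction. For $x\in[0,\infty]$ let

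$$V_x=\{v:\delta(v)\le x\},\qquad m_x=\sum_{v\in V_x}\max\{1,\operatorname{outdeg}(v)\},\qquad k_x=|\{v\in V_x: v\text{ is wrong}\}|,$$

and let $k=k_\infty$.

We may assume that all out-degrees are at most two. To see this, replace a node $v$ with outgoing edges $e_1,\dots,e_r$ by a zero-weight path $v=v_1,\dots,v_r$, where $v_i$ becomes the tail of $e_i$. For $i>1$, predict the only edge entering $v_i$. This creates no wrong nodes and can be done on the fly. In Sections 3 and 4 we work in the new graph and keep the original values of $m_x$. Thus $|V_x|=m_x$ there.

### 2.2 Data Structures

Our priority queue PQ is a Fibonacci heap. Insert and Decrease-Prio take constant amortised time, and Remove-Min takes logarithmic amortised time [Fredman and Tarjan, 1987]. In Section 4.3 we also use union–find, which performs $I$ operations on $O(I)$ elements in $O(I\alpha(I))$ time [Tarjan, 1975], and soft heaps.

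**Proposition 1** (Chazelle [2000]; Kaplan et al. [2013, 2019]). *For every fixed $\varepsilon\in(0,1/2]$ there is a deterministic comparison-based heap with the following properties.*

- *It may raise the key of an item, which is then called corrupted.*
- *Inserting an item, and finding or deleting an item of smallest current key, take constant amortised time. This includes reporting all newly corrupted items.*
- *After $I$ insertions, at most $\varepsilon I$ of the items in the heap are corrupted.*

## 3 Dijkstra's Algorithm with a Predicted Tree

Our basic idea is to put small subtrees of the prediction, called *blocks*, into the priority queue. A block has $O(b)$ nodes, where $b$ is a parameter. When a block is removed from the queue, we scan its nodes from the top down. If the top node has its exact distance and the block has no wrong node, this one pass finishes the block. If there is a wrong node, some of the work may be wasted, but only $O(b)$ of it. For $b\approx\log m$, a pass costs as much as one Remove-Min.

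To keep the search local, we build blocks only where the search arrives. A node may be reached through an edge that was not predicted. Giving every such node its own block would create too many blocks. We therefore follow its predicted parents until we meet an existing block or have collected $b$ nodes.

### 3.1 Detailed Description of Dijkstra-Sweep

The algorithm takes a pruning bound $P\in[0,\infty]$ and an integer $b\ge1$. Each node has a label $d(v)$, initially $\infty$. The label is *exact* if $d(v)=\delta(v)$. A node is *pending* if its label is finite and it has not been scanned since the label last changed.

Scan$(u)$ considers each edge $(u,v)$. If $d(u)+w(u,v)$ is less than $d(v)$ and at most $P$, it assigns this value to $d(v)$, stores the edge at $v$, and appends $v$ to a list $L$.

A block is a tree of predicted edges, stored as a list with parents before children. Its top node is its *root*. A node is *attached* if it belongs to a block. Each block in PQ has a priority and a *witness*, which is the node whose label supplied that priority. Pending nodes that are not attached are represented by *requests* in a reserve set $R$. A request is a pair consisting of a key and a node. The variable $\tau$ holds the last priority removed from PQ.

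```
Algorithm 1: Dijkstra-Sweep(G, w, s, P, b)
1  d(s) = 0, τ = 0, R = {(0, s)}
2  loop
3      while R is not empty
4          remove a request from R; let v be its node
5          if v is not attached then Attach(Climb(v))
6      if PQ is empty then STOP
7      (Z, τ) = PQ.Remove-Min()            // block and its priority
8      Sweep(Z)
```

Climb$(v)$ returns the path $v,p(v),p(p(v)),\dots$. It stops as soon as the path has $b$ nodes, or the next node is undefined, attached or already on the path. The last node is the top of the path.

```
Algorithm 2: Sweep(Z)
1  for v in Z, parents before children
2      if v is pending then Scan(v)
3  while L is not empty
4      remove a node v from L
5      if v is not pending then continue
6      if v is not attached then add the request (d(v), v) to R
7      else if d(v) = τ then Scan(v)
8      else if the block of v is not in PQ or has priority > d(v) then
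9          give it priority d(v) and witness v   // Insert or Decrease-Prio
```

Line 7 deals with ties caused by zero-weight edges.

```
Algorithm 3: Attach(C)             // C is a tree of unattached nodes
1  let z be the top node of C
2  if p(z) is defined and attached then append C to the block of p(z)
3  else make C a new block with root z
4  Sweep(C)
5  if the block containing C has more than 4b nodes then split it
```

To *split* a block, we go through it from the bottom up. We cut off a subtree as a new block as soon as it has at least $b$ remaining nodes. Every node has at most two children, so all pieces have fewer than $2b$ nodes.

If the old block was in PQ, the piece containing its witness inherits its entry. Every other piece with a pending node is inserted into PQ, with its smallest pending label as priority and the corresponding node as witness. A split takes time linear in the size of the block. Note that a root remains a root forever.

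### 3.2 Correctness Proof

**Theorem 1.** *For every prediction and every $P\in[0,\infty]$, Dijkstra-Sweep computes the distances and a shortest path tree on $V_P$ with $O(1+k_P+m_P/b)$ Remove-Min operations. If $b$ is chosen by the doubling procedure of Section 4.2, the total time is*

$$O(m_P+k_P\log k_P).$$

*In particular, $P=\infty$ solves the SSSP problem in $O(m+k\log k)$ time, and every $P\ge D$ solves the SSMTSP with a certificate.*

We prove here that the output is correct. Termination and the bounds follow in Section 4.

**Invariant 1.** *The following properties hold before and after every call of Attach or Sweep by the main loop. Properties (P1) and (P2) also hold between any two scans.*

- **(P1)** *Every finite label is the length of a walk from $s$. If $u$ has a finite label and is not pending, then $d(v)\le d(u)+w(u,v)$ for every edge $(u,v)$ with $d(u)+w(u,v)\le P$.*
- **(P2)** *All priorities and all labels of pending nodes are at least $\tau$.*
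- **(P3)** *Every pending attached node $v$ lies in a block of PQ with priority at most $d(v)$. Every pending unattached node $v$ has an unserved request with key $d(v)$.*
- **(P4)** *Every block is a tree of predicted edges with at most $4b$ nodes. If it is in PQ, it contains its witness.*

*Proof.* All properties hold initially. (P1) follows from the definition of Scan, and (P4) from the definitions of Attach and of a split.

(P3) A node becomes pending, or changes its label, only in a scan. It is then appended to $L$. Lines 3–9 of Sweep either scan it or provide the required request or priority. When a block is removed from PQ or a tree is attached, its pending nodes are scanned in lines 1–2. Any of them that is pending afterwards has been appended to $L$. A split preserves the property by construction.

(P2) Weights are non-negative, so scans create only labels that are at least $\tau$. New priorities are labels of pending nodes. It remains to consider a Remove-Min. At that moment,

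$$\text{no unserved request has a key below the smallest priority in PQ}, \tag{1}$$

because $R$ is empty. By (P3) and (1), the smallest priority is at most every pending label. It becomes the new value of $\tau$. ∎

By (P2), $\tau$ never decreases.

**Lemma 1.** *Between any two scans, if $v\in V_P$ has an inexact label, then some pending node has a label of at most $\delta(v)$. In particular, $\delta(v)\ge\tau$.*

*Proof.* Take the first node with an inexact label on the path from $s$ to $v$ in $H$. Its predecessor has an exact label and must be pending by (P1). The second claim follows from (P2). ∎

When the algorithm stops, no node is pending by (P3). Hence all labels in $V_P$ are exact. As for any sequence of strictly improving relaxations, the stored edges then form a shortest path tree [Cormen et al., 2009, Section 24.5].

For $P\ge D$, set $\pi(v)=\min\{d(v),D\}$. Only the values below $D$ need to be listed. Consider an edge $(u,v)$. If $d(u)+w(u,v)\ge D$, then $\pi(u)+w(u,v)\ge D\ge\pi(v)$. Otherwise $d(u)<D$, and (P1) gives the required inequality. Thus $\pi$ satisfies (D). This argument uses only that no pending label is below $D$.

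## 4 Upper Bounds on Queue Operations

### 4.1 Charging Sweeps to Errors

We first bound the work in terms of the number of attached nodes. The argument relies only on Invariant 1 and on one fact about Attach: when it creates a new block $C$ with top node $z$, either $|C|\ge b$, or $p(z)$ is undefined, or $p(z)\in C$. It will therefore apply in Section 4.3 too.

**Lemma 2 (Key Lemma).** *Consider a run up to a point between two calls by the main loop. Suppose that $A$ nodes are attached and that all removed priorities were at most $x$, where $x\le P$. Then the number $Q$ of Remove-Min operations and the number $S$ of scans satisfy*

$$Q\le 2+4k_x+6A/b,\qquad S\le 26A+8b+16bk_x.$$

*The time spent in Attach and Sweep is $O(A+b+bk_x)$.*

*Proof.* Call a node of $V_x$ an *anchor* if it is $s$, is wrong, or is a root at the point considered. For $v\in V_x$, follow $H$ from $v$ towards $s$ up to the first anchor $z$, possibly $v$ itself. We say that $v$ belongs to the *class* of $z$.

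All edges of this path are predicted edges. Moreover, an attached node that is not a root lies in the same block as its predicted parent. So whenever a node of the class is attached, its whole path to $z$ lies in the block of $z$.

*There are at most $1+2k_x+3A/b$ anchors.* Roots arise in three ways.

First, at most $A/b$ roots come from new blocks with at least $b$ nodes.

Second, splitting a block of $\sigma>4b$ nodes creates at most $\sigma/b$ roots. Fewer than $2b$ of its nodes have taken part in an earlier split, so more than half take part for the first time. The sizes of all split blocks therefore sum to at most $2A$, and splits create at most $2A/b$ roots.

Third, a root $z\in V_x$ can arise because $p(z)$ is undefined or closes a cycle. In the former case, $z$ is $s$ or is wrong. In the latter case, the cycle contains a wrong node of $V_x$, since otherwise the predicted parents would lead from $z$ along $H$ to $s$. Predicted cycles are disjoint, and each yields at most one root in this way. This accounts for at most $k_x$ further anchors and proves the count.

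*Each class supplies the witness of at most two Remove-Min operations.* Suppose that a block is removed with priority $\tau$ and witness $v$. Then $\delta(v)\le\tau\le x$, so $v$ belongs to the class of an anchor $z$. This anchor lies in the removed block, and $\delta(z)\le\tau$. After the removal, PQ has no witness from the class. We distinguish two cases.

(a) The label of $z$ is exact. The sweep goes from the top down. Afterwards, every attached node of the class has therefore been scanned with its exact label. By induction, the same holds for nodes of the class that are attached later, because Attach sweeps them from the top down before recording any witness. A node scanned with its exact label is never pending again. Hence the class supplies no further witness.

(b) The label of $z$ is inexact. Lemma 1 gives $\delta(z)\ge\tau$, so $\tau=\delta(z)$. We claim that no node of the class is later recorded as a witness with priority $\delta(z)$. If such a node has label $\delta(z)$, this label is exact, so it suffices to show that the node is scanned first.

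- If it is already attached and pending with this label, the present sweep scans it.
- If it has this label when it is attached, Attach scans it.
- If it receives this label while attached, then $\tau$ still equals $\delta(z)$, by (P2) and the monotonicity of $\tau$. It is scanned in line 2 or line 7 of Sweep, before any split.

This proves the claim, so case (b) does not occur again for this class.

Each case occurs at most once per class, which gives the bound on $Q$.

Line 2 of Sweep performs at most $A$ scans on behalf of Attach and at most $4bQ$ scans on removed blocks. A label equal to $\tau$ is exact by Lemma 1, so line 7 scans each attached node at most once. Thus $S\le2A+4bQ$, as claimed. At most $2S$ nodes are appended to $L$, and all splits together take $O(A)$ time. The time bound follows. ∎

### 4.2 Search with a Distance Bound

*Proof of Theorem 1.* All finite labels are at most $P$, so every climb starts in $V_P$. The parent in $H$ of a node of $V_P$ is again in $V_P$. A climb that leaves $V_P$ therefore passes through a wrong node of $V_P$, and that node is then attached. There are at most $k_P$ such climbs, each with at most $b$ nodes. Hence, at all times,

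$$A\le m_P+bk_P .$$

The Key Lemma with $x=P$ shows that the algorithm terminates after $O(1+k_P+m_P/b)$ Remove-Min operations. There are at most $1+2S$ requests, and the climbs take $O(A)$ time. Since PQ holds at most $A$ blocks, the total time is

$$O\big(m_P+b(k_P+1)+(1+k_P+m_P/b)\log(m_P+b)\big). \tag{2}$$

Let $M=m_P+k_P\log m_P$. For $b=\Theta(\log m_P)$, the bound (2) is $O(M)$.

As $m_P$ is unknown, we use *doubling*. For $j=1,2,\dots$, we run the algorithm with $b=j$ and abort it after $2^j$ steps. If $M\le2^j\le M^2$, then $b=\Theta(\log m_P)$, so the run needs at most $cM$ steps for an absolute constant $c\ge 1$. For $M\ge2c$, some run with $2^j\le2cM$ therefore finishes. For smaller $M$, (2) shows that a run with bounded $j$ finishes. The total time is $O(M)$.

Finally, $k_P\log_2(m_P/k_P)\le m_P$ for $k_P\ge1$, and so $M=O(m_P+k_P\log k_P)$. ∎

### 4.3 Search without a Distance Bound

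A predicted value $P$ may be below $D$, or so large that $m_P$ far exceeds $m_D$. We now show that one can do without it.

**Theorem 2.** *For every prediction of the parents, the SSMTSP can be solved with a certificate in time*

$$O\big(m_D\,\alpha(m_D)+k_D\log k_D\big),$$

*without any information about $D$.*

We can no longer serve every request, since this would explore the whole graph. Serving requests in exact order would cost one Remove-Min per node. Instead, we store $R$ in a soft heap with $\varepsilon=1/210$. A request is served when it is deleted or becomes corrupted, whichever happens first.

Some requests with keys above $D$ will now be served, and we cannot afford a climb of $b$ steps for each of them. Serving a request therefore advances its climb by only one step. Climbs that meet are merged. To this end, the unattached nodes are partitioned into trees of predicted edges, called *fragments*. Initially, each node is a fragment. We maintain the fragments by union–find, together with their sizes, top nodes and child lists.

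```
Algorithm 4: Serve(y, v)                  // request with original key y
1  if v is attached then return
2  let C be the fragment of v, and z its top node
3  if |C| ≥ b, or p(z) is undefined, attached or in C then Attach(C)
4  else
5      link C below p(z), merging the two fragments
6      add a new request (y, v) to R
```

We set $P=\infty$. As in Bast et al. [2003], we maintain the smallest label $B$ of a target.

```
Algorithm 5: Dijkstra-Soft-Sweep(G, w, s, T, b)
1  d(s) = 0, τ = 0, R = {(0, s)}
2  loop
3      while some corrupted request is unserved, serve it   // it stays in R
4      λ = smallest current key in R                        // ∞ if empty
5      κ = smallest priority in PQ                          // ∞ if empty
6      if B ≤ min{λ, κ} then STOP
7      if λ ≤ κ then delete the minimum of R; serve it if it is unserved
8      else (Z, τ) = PQ.Remove-Min(); Sweep(Z)
```

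*Proof of Theorem 2.* Serving a request for an unattached node either attaches the node or replaces the request, so (P3) is preserved. After line 3, all unserved requests are uncorrupted, and their keys are therefore at least $\lambda$. This gives (1) in line 8. Hence Invariant 1, Lemma 1 and the Key Lemma apply. Moreover, $\min\{\lambda,\kappa\}$ is at most every pending label in line 6.

*Correctness.* If $B>D$, then Lemma 1 gives a pending label of at most $D$. Thus $\min\{\lambda,\kappa\}\le D<B$, and the algorithm continues. When it stops, we have $B=D$ and no pending label below $D$. The stored edges give a shortest path, and the certificate is obtained as in Section 3.2.

Whenever the algorithm passes line 6, we have $\min\{\lambda,\kappa\}\le D$. We have just seen this for $B>D$, and for $B=D$ it follows from the test. So all removed priorities, and the original keys of all deleted requests, are at most $D$.

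*Number of requests.* Consider any point between calls by the main loop. Let $I$ be the number of requests inserted so far. Call a request *stray* if its original key exceeds $D$, and let $X$ be the number of stray requests served. These are corrupted and still in $R$. By Proposition 1,

$$X\le I/210. \tag{3}$$

We bound the number $U$ of links. Consider a link made for a request that is not stray, so that its node $v$ is in $V_D$. Let $C$ and $z$ be as in Algorithm 4.

- Each node is linked below its parent at most once. So at most $m_D$ of these links have $z\in V_D$.
- If $z\notin V_D$, the path from $v$ to $z$ in $C$ contains a wrong node of $V_D$. The link enlarges the fragment of this node, which had fewer than $b$ nodes. This happens at most $b$ times per wrong node.

Therefore $U\le m_D+bk_D+X$.

Attach is called at most $m_D+X$ times, because each call for a request that is not stray attaches a new node of $V_D$. A fragment has one more node than links. Hence

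$$A\le U+m_D+X\le 2m_D+bk_D+2X .$$

Every request except the first comes from a link or from an entry of $L$. By the Key Lemma with $x=D$,

$$I\le 1+2S+U\le 1+52A+16b+32bk_D+U\le 1+105m_D+85bk_D+16b+105X .$$

By (3), the last term is at most $I/2$. Thus $I$, and with it $A$, is $O(m_D+bk_D+b)$ at all times. The Key Lemma now gives $Q=O(1+k_D+m_D/b)$. In particular, the algorithm terminates.

*Running time.* The soft heap takes $O(I)$ time, and union–find takes $O(I\alpha(I))$ time. The total is

$$O\big(I\alpha(I)+m_D+b(k_D+1)+(1+k_D+m_D/b)\log(m_D+b)\big).$$

For $b=\Theta(\log m_D/\alpha(m_D))$, this is $O(M)$ with $M=m_D\alpha(m_D)+k_D\log m_D$. We apply doubling as in Section 4.2, now with $b=\lceil j/\alpha(2^j)\rceil$. The claim follows from $k_D\log m_D=O(m_D+k_D\log k_D)$. ∎

Given both predicted parents and a predicted value $P$, we can interleave the two algorithms with Dijkstra's algorithm and return the first solution found. We then obtain, up to a constant factor, the best of Dijkstra's running time, the bound of Theorem 2 and, if $P\ge D$, the bound of Theorem 1. We do not know whether the factor $\alpha$ in Theorem 2 is necessary.

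## 5 Prediction Methods

Our bounds do not depend on how the parents are predicted. The predictor may even use the trace of the run so far, provided that its first answer for each node is kept. Its own running time must then be added. We describe two methods with negligible overhead, and then turn to predicting $D$ alone.

### 5.1 Sample-based Predictions

For a sequence of instances on the same graph, we can use each tree as the prediction for the next. All weights may change, and only the parent changes enter the logarithmic term. For random instances this gives the following guarantee.

**Corollary 1.** *Fix $G$ and $s$, and draw the weights from any distribution under which the shortest path tree is almost surely unique. Let $k^*$ be the smallest expected number of wrong nodes of a fixed prediction. If we predict the tree of one independent sample, the SSSP problem is solved in expected time $O(m+k^*\log k^*)$. The expectation is over the sample and the instance.*

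*Proof.* If a node has different tree edges in the sample and in the instance, the best fixed prediction is wrong at this node in at least one of the two. Hence $\mathbf E[k]\le2k^*$, as in the nearest neighbour argument of Cover and Hart [1967]. By Theorem 1, the time is $O(m+k\log m)$. Its expectation is $O(m+k^*\log m)=O(m+k^*\log k^*)$. ∎

The gain requires a stable tree. If the weights vary so much that $k^*=\Theta(n)$, we only recover Dijkstra's bound.

### 5.2 Distance-based Predictions

Suppose that we have a predicted distance $\hat\pi(v)$ for every node, as in Chen et al. [2022]. In $O(m)$ time, we can predict for each $v\ne s$ an edge $(u,v)$ that minimises $\hat\pi(u)+w(u,v)$.

**Corollary 2.** *Suppose that all weights are positive. Let $r$ be the number of nodes on whose in-neighbours the error $\hat\pi-\delta$ is not constant. Then the SSSP problem is solved in $O(m+r\log r)$ time. In particular, if the out-degree is bounded and $q$ predicted distances are wrong, the time is $O(m+q\log q)$.*

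*Proof.* If the error is constant on the in-neighbours of $v$, the predicted edge minimises $\delta(u)+w(u,v)$. It is therefore tight, that is, $\delta(u)+w(u,v)=\delta(v)$. For positive weights, any choice of one tight edge into each node other than $s$ is a shortest path tree. So we can choose $H$ with $k\le r$. Every node counted by $r$ has an in-neighbour with a wrong predicted distance, which gives $r=O(q)$ for bounded out-degree. ∎

### 5.3 Predicting the Distance Alone

We adapt the notion of a *path-comparison algorithm* from Karger et al. [1993]. Such an algorithm forms walks from single nodes and edges by concatenation, one step at a time. It learns about the weights and the predicted value $P$ only through two kinds of comparison:

- the lengths of two walks it has formed;
- the length of a walk it has formed and $cP$, for a number $c$ of its choice.

The path it returns is one of the walks it has formed. The class contains Dijkstra's algorithm with pruning by $B$ and by multiples of $P$, the Bellman–Ford algorithm, and the algorithms of this paper.

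**Theorem 3.** *Suppose that a deterministic path-comparison algorithm solves the SSMTSP in at most $f(n,m)$ steps whenever $P=D$. Assume that $f$ is non-decreasing and computable in $O(f)$ time. Then its output, including any certificate, can be computed without a prediction in $O(m+f(n+2,m+n+1))$ time.*

*Proof.* It suffices to find $D$, since we can then run the algorithm with $P=D$.

Add a new source $s'$ with an edge of weight $W_1$ to $s$. Add a node $t'$ with an edge of weight $W_2$ from each target, and make $t'$ the only target. We simulate the algorithm on this graph with $P=W_1+W_2+D$. We treat $W_1$ and $W_2$ as symbols, where $W_1$ is much larger than $W_2$, and $W_2$ is much larger than all other quantities.

Every walk has length $i_1W_1+i_2W_2+x$ with $i_1,i_2\in\{0,1\}$, and we store the triple $(i_1,i_2,x)$. The value $cP$ corresponds to $(c,c,cD)$. We compare triples lexicographically.

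The unknown $D$ matters only if $c=i_1=i_2=1$. The walk then leads from $s'$ to $t'$, so $x\ge D$. In this case we record $x$ and answer that the walk is longer than $P$. We stop the simulation after at most $f(n+2,m+n+1)$ steps. If it has returned a walk from $s'$ to $t'$, we record the value $x$ of that walk too.

All recorded values are at least $D$. If a comparison records $x=D$, their minimum is $D$. Otherwise, all of our finitely many answers are correct once $W_2$ and $W_1/W_2$ are large enough. The simulation is then a genuine run with a perfect prediction, so it returns a shortest path within the time limit. In both cases, the smallest recorded value is $D$. ∎

Theorem 3 concerns worst-case bounds in $n$ and $m$, so it is compatible with the savings that Feijen and Schäfer prove on random instances. Whether it extends to algorithms that compare arbitrary sums of weights remains open.
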